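# Direction-Dependent Byzantine Robust Aggregation with Optimal Bias in Quasi-Linear Time

Claude

*Autonomous unpublished manuscript*

## Abstract

A Byzantine robust aggregator estimates the mean of $n$ vectors in $\mathbb R^d$ when an $\epsilon$ fraction of them is corrupted. The strongest dimension-independent guarantees bound the bias by the largest eigenvalue of the clean covariance. They allow the attacker the same large shift in every direction, including directions in which the clean vectors do not vary at all.

We give an aggregator that, for a chosen $k$, has bias $O(\sqrt{k\epsilon}\,\sigma(v)+\sqrt{\epsilon\lambda_k})$ in all directions $v$ at once. Here $\sigma(v)$ is the clean standard deviation along $v$, and $\lambda_k$ is the $k$-th largest eigenvalue of the clean covariance. It runs in time $\tilde O(nd+k^\omega)$ and assumes nothing about the clean vectors. These bounds hold when $(k+1)\epsilon$ is bounded away from $1$, and we give explicit coefficients for every $\epsilon<1/(k+1)$. This threshold is exact. The first coefficient is exactly optimal for $k\ge2$, and the second is optimal within a factor of $6$.

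## 1 Introduction

Poisoning attacks bias the average gradient used in a training step. A generic defense replaces the average by a robust aggregate, whose distance from the clean mean is provably bounded. Gradients have very many dimensions, so the bound should not depend on $d$ and the running time should be close to $nd$.

Let $S$ be the set of clean vectors, with mean $\mu_S$ and covariance $\Sigma_S$. Write $\lambda_1\ge\lambda_2\ge\dots$ for the eigenvalues of $\Sigma_S$, and put $\sigma_S(v)^2=v^\top\Sigma_Sv$. Lee, Kolluri, Saxena and Chang [1] proposed the quasi-linear aggregator RandEigen, which does not need to know $\lambda_1$. Their main theorem bounds the bias by $\sqrt{20}\,(2/\epsilon+2)\sqrt{\lambda_1}$ in expectation, for $\epsilon\le1/12$ and under a stability assumption on $S$.

**Strong Robust Aggregation.** Table 1 lists the best comparable guarantees. The rate $\sqrt{\epsilon\lambda_1}$ is optimal among bounds that depend on $\lambda_1$ alone. However, a single direction of high variance then sets the attacker's allowance in every direction. A bound in terms of $\sigma_S(v)$ alone avoids this, but it requires $\epsilon<1/(d+1)$ [5]. When $d\ge n$, that does not permit even one corrupted vector.

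**Table 1.** Bias along a unit vector $v$. Sampling errors are omitted. The last row takes $(k+1)\epsilon$ bounded away from $1$, and $\omega$ is the matrix multiplication exponent.

| Algorithm | Max. bias | Corruption | Complexity |
|---|---|---|---|
| RandEigen, as stated in [1] | $O(\sqrt{\lambda_1}/\epsilon)$ | $\epsilon\le1/12$ | $\tilde O(nd)$ |
| QUE filter [2], $\lambda_1$ known | $O(\sqrt{\epsilon\lambda_1})$ | small constant | $\tilde O(nd)$ |
| CAF [3] | $O(\sqrt{\epsilon\lambda_1}/(1-2\epsilon))$ | $\epsilon<1/2$ | $\tilde O(\epsilon n^2d)$ |
| SoS [4], $\lambda_1$ known | $O(\sqrt{\epsilon\lambda_1/(1-2\epsilon)})$ | $\epsilon<1/2$ | polynomial |
| Equivariant median [5] | $O(\sqrt{d\epsilon}\,\sigma_S(v))$ | $\epsilon\le1/(6d)$ | no efficient algorithm given |
| **EigenVol (this paper)** | $O(\sqrt{k\epsilon}\,\sigma_S(v)+\sqrt{\epsilon\lambda_k})$ | $\epsilon<1/(k+1)$ | $\tilde O(nd+k^\omega)$ |

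**Our Contribution.** We give EigenVol, an aggregator whose guarantee is both direction-dependent and dimension-independent (Theorem 1). Suppose $S$ consists of the $(1-\epsilon)n$ uncorrupted inputs. With high probability, and up to arbitrarily small slack, the output satisfies

$$
|v\cdot(\hat\mu-\mu_S)|\le\sqrt{\frac{k\epsilon}{1-(k+1)\epsilon}}\;\sigma_S(v)+\sqrt{\frac{\epsilon(1-\epsilon)}{(1-k\epsilon)(1-(k+1)\epsilon)}\,\lambda_k}
$$

for every unit vector $v$. For constant $k$ and $(k+1)\epsilon$ bounded away from $1$, this implies the optimal Euclidean rate $O(\sqrt{\epsilon\lambda_1})$. Outside the top $k-1$ principal components of $S$, it gives $O(\sqrt{\epsilon\lambda_k})$, which can be smaller by an unbounded factor. To our knowledge, no bound of this form was known for $1<k<d$, even with unlimited running time.

In the setting of [1] one can take $k=10$. The bound then becomes at most $\sqrt{11}\,\sigma_S(v)+\sqrt{6\lambda_{10}}$, whereas the bound in [1] is at least $116\sqrt{\lambda_1}$. Theorem 6 gives matching lower bounds on the corruption threshold and on both coefficients.

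**Caveat.** Increasing $k$ raises the Euclidean bound by a factor of order $\sqrt k$, and we prove that this is unavoidable. The running time depends polynomially on $1/(1-(k+1)\epsilon)$. It also depends polylogarithmically on the ratio of the input diameter to an additive tolerance. We count real arithmetic operations, do not optimize logarithmic factors, and report no experiments.

## 2 Motivation & Problem Definition

### 2.1 Poisoning Attacks

Some attacks deliberately use directions with little honest activity. Neurotoxin [7], for example, places a backdoor in coordinates that benign clients rarely update.

A threshold on the top eigenvalue does not detect such a shift. Suppose the clean vectors lie on a line and have variance $1$. Let $v$ be a unit vector orthogonal to the line, and place all corrupted vectors at $\mu_S+v/\sqrt\epsilon$. The input covariance then has norm $1-\epsilon$. A threshold filter stops immediately, with bias $\sqrt\epsilon$ along $v$. For $k=2$ and $\epsilon<1/3$, both terms of the bound above vanish along $v$.

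### 2.2 Byzantine Robust Aggregation

The input is $x_1,\dots,x_n\in\mathbb R^d$ together with an integer $f=\epsilon n\ge1$. A multiset $S$ of size $m\le n$ is a *clean set* if, for some $T\subseteq[n]$ with $|T|=f$, the vectors $(x_i)_{i\notin T}$ form a sub-multiset of $S$. The case $m=n-f$ models an adversary who adds vectors. The case $m=n$ models one who replaces them, as in the main theorem of [1]. The covariance $\Sigma_S$ is normalized by $m$.

**Assumptions.** The set $S$ is arbitrary. The adversary has unlimited computing power and knows everything except the aggregator's random bits.

For $1\le k\le d$, set

$$
g=n-(k+1)f,\qquad \beta_1=\sqrt{\frac{m-g}{g}},\qquad \beta_2=\sqrt{\frac{fm}{g(g+f)}} .
$$

For $m=n-f$, these are the coefficients displayed in the introduction.

## 3 Background: Reweighting

For weights $w\in(0,1]^n$, write

$$
W=\sum_iw_i,\qquad \mu_w=\frac1W\sum_iw_ix_i,\qquad y_i=x_i-\mu_w,\qquad M=\sum_iw_iy_iy_i^\top .
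$$

We call $M$ the scatter matrix. Iterative filtering [1, 2, 8] lowers weights until $\lambda_1(M)$ is small, and places no further requirement on the rest of the spectrum. Scatter M-estimators [9, 10] and related outlier removal methods [12] instead control the leverages $w_iy_i^\top M^{-1}y_i$. This treats each direction on its own scale, but the weight lost grows with $d$.

We will control leverages only in a top $k$-dimensional eigenspace of $M$. This costs about $kf$ units of weight. The analysis shows that it bounds the bias in all $d$ dimensions.

## 4 EigenVol: The Proposed Robust Aggregator

### 4.1 Overview

EigenVol seeks weights with $w_i+f\ell_i\approx1$ for all $i$, where $\ell_i$ is a smoothed top-$k$ leverage. It rests on two ideas.

1. **A volume certificate.** These conditions limit how much any $f$ vectors can inflate the product of the $k$ largest eigenvalues. That one limit yields both terms of the bias bound.
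2. **Descent with growing tolerances.** The conditions describe a stationary point of a potential that is convex where we need it to be. Slowly increasing the tolerance lets us satisfy every condition in polylogarithmically many steps, using only noisy scores.

### 4.2 Parameters and Scores

The inputs include a relative tolerance $\gamma\in(0,1)$ and an additive tolerance $\eta>0$. Let $R=2\max_i\|x_i-x_1\|$, which bounds the diameter of the input. Set

$$
\begin{gathered}
\alpha=\frac{\gamma g}{100n},\quad \bar f=(1+5\alpha)f,\quad c=1+2\alpha,\quad \rho=\frac{\eta^2}2,\quad L=2+\ln\Big(1+\frac{nR^2}\rho\Big),\\
q=\Big\lceil\frac1\alpha\ln\frac{3n}\alpha\Big\rceil,\quad E=\lceil\log_2 2n\rceil,\quad \xi=\frac\alpha{32E},\quad h=\frac\xi{18q}.
\end{gathered}
$$

Since $(1+4\alpha)(1+5\alpha)\le1+10\alpha$,

$$
n-(1+4\alpha)k\bar f-\bar f\;\ge\; g-10\alpha(k+1)f\;\ge\;(1-\gamma/10)\,g>0. \tag{1}
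$$

In particular, $k\bar f\le n$.

The state is a vector $t=(t_0,\dots,t_n)$ with nonpositive entries. It determines weights $w_i=e^{t_i}$ and an eigenvalue cutoff $\nu=\rho e^{-t_0}$. Let $Y$ be the $n\times d$ matrix with rows $\sqrt{w_i/\nu}\;y_i^\top$, and let $K=YY^\top$. The matrix $K$ is never formed explicitly. Define

$$
P(x)=\frac{x^q}{1+x^q},\qquad Q=P^2,\qquad \ell_i=Q(K)_{ii}.
$$

Each coordinate $j$ has a *load* $r_j$ and a *size* $a_j$:

$$
r_i=w_i+\bar f\ell_i,\quad a_i=1\quad(i\ge1),\qquad\qquad r_0=\frac1k\sum_i\ell_i,\quad a_0=k\bar f .
$$

Its *residual* is $z_j=r_j-c$ if $t_j<0$, and $z_j=(r_j-c)_+$ if $t_j=0$. Estimates $\tilde r_j$ are *accurate* if $|\tilde r_j-r_j|\le\xi(1+r_j)$ for all $j$. We define $\tilde z_j$ from $\tilde r_j$ by the same rule.

### 4.3 Updates and Stopping Criterion

Put $\Gamma_s=\alpha/2+16\xi s$ and $N_s=2^{-s}\alpha k\bar f$. Note that $\Gamma_E=\alpha$.

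> **Algorithm 1 (EigenVol).**
>
> 1. Set $t_0=-h\lfloor L/h\rfloor$ and $t_1=\dots=t_n=0$.
> 2. For each epoch $s=1,\dots,E$, repeat the following.
>    - Estimate the loads using Lemma 5. Call $j$ *active* if $|\tilde z_j|>\Gamma_s-4\xi$.
>    - If $\sum_{j\text{ active}}a_j|\tilde z_j|\le N_s$, end the epoch.
>    - Otherwise, split the active indices into three classes: $j=0$; $j\ge1$ with $\tilde z_j>0$; and $j\ge1$ with $\tilde z_j<0$. Let $I$ be the class with the largest $\sum a_j|\tilde z_j|$. Set $t_j\leftarrow t_j-h\operatorname{sign}(\tilde z_j)$ for all $j\in I$.
> 3. Return $\hat\mu=\mu_w$.

## 5 Theoretical Proofs for EigenVol

### 5.1 Main Statement

**Theorem 1.** *Let $1\le k\le d$ and $n>(k+1)f$. Let $\gamma,\delta\in(0,1)$ and $\eta>0$. With probability at least $1-\delta$, the output of EigenVol satisfies*

$$
|v\cdot(\hat\mu-\mu_S)|\le(1+\gamma)\Big(\beta_1\sigma_S(v)+\beta_2\sqrt{\lambda_k(\Sigma_S)}\Big)+\eta
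$$

*simultaneously for all clean sets $S$ and all unit vectors $v$. The number of arithmetic operations is*

$$
(nd+k^\omega)\cdot\operatorname{poly}\Big(\frac n{\gamma g},\ \log\frac{nd}\delta,\ \log\big(2+\tfrac R\eta\big)\Big).
$$

*Remark.* Every output lies in the convex hull of the input. By compactness, some point therefore satisfies the bound with $\gamma=\eta=0$.

The additive tolerance is harmless for $b$-bit integer inputs, where $\log R=O(b+\log d)$. If $n-f$ inputs coincide, their common value occurs at least $g$ times in $S$, so it meets the bound exactly by Cantelli's inequality. Otherwise $\lambda_1\ge1/(2n)$. Then $\eta$ can be made any inverse-polynomial fraction of $\sqrt{\lambda_1}$ at polylogarithmic cost.

### 5.2 Bias of Certified Weights

Let $A\succeq0$ and $\chi\ge1$. A subspace $U$ is *$\chi$-dominant* for $A$ if two conditions hold:

- $U$ is spanned by $k$ orthonormal eigenvectors of $A$ with positive eigenvalues.
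- Every eigenvalue of $A$ on $U^\perp$ is at most $\chi$ times every eigenvalue on $U$.

Write $A_U^{-1}$ for the inverse of $A$ on $U$, extended by zero.

**Lemma 2 (Volume Lemma).** *Let $C\succeq0$ and $C+uu^\top\preceq A$. Let $U$ be $\chi$-dominant for $A$, and suppose that $\theta:=1-\operatorname{tr}\big(A_U^{-1}(A-C)\big)>0$. Then for all $v$,*

$$
\sqrt\theta\,|u\cdot v|\le\sqrt{(1-\theta)\,v^\top Cv}+\sqrt{\chi\lambda_k(C)}\,\|v\| .
$$

To cover the case where $M$ has fewer than $k$ large eigenvalues, we use $\bar M=M\oplus\rho I_k$ on $\mathbb R^{d+k}$. Vectors in $\mathbb R^d$ are padded with zeros.

**Lemma 3 (Certificate Lemma).** *Let $S$ be a clean set with corrupted indices $T$. Let $w\in(0,1]^n$ satisfy $G:=W-\bar f>0$, and let $U$ be $\chi$-dominant for $\bar M$. Suppose that*

$$
\sum_{i\in T}w_i\big(1+\bar f\,y_i^\top\bar M_U^{-1}y_i\big)\le\bar f. \tag{2}
$$

*Then for every unit vector $v\in\mathbb R^d$,*

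$$
|v\cdot(\mu_w-\mu_S)|\le\sqrt{\frac{m-G}G}\,\sigma_S(v)+\sqrt{\frac{\chi\bar f}{GW}\max\{m\lambda_k(\Sigma_S),\rho\}} .
$$

Both lemmas are proved in Appendix A.

### 5.3 Convergence

**Lemma 4.** *As long as all estimates have been accurate, Algorithm 1 has the following properties.*

1. *Every iterate lies in $[-L,0]^{n+1}$, and at most $18kL$ eigenvalues of $K$ exceed $2$.*
2. *Each epoch makes at most $30L/(\alpha h\xi)$ updates.*
3. *At termination, $W\ge n-(1+4\alpha)k\bar f$ and $|z_j|\le\alpha$ for all $j$.*

The proof is in Appendix B.

### 5.4 Score Estimation

**Lemma 5.** *At any state satisfying Lemma 4(1), accurate estimates can be computed with probability at least $1-\delta'$ in $(nd+k^\omega)\operatorname{poly}(q,1/\xi,L,\log(nd/\delta'))$ operations.*

The proof is in Appendix C.

### 5.5 Correctness of EigenVol

*Proof of Theorem 1.* Take $\delta'=\delta/\big(E+30EL/(\alpha h\xi)\big)$. By Lemmas 4 and 5 and a union bound, with probability at least $1-\delta$ all estimates are accurate and the algorithm finishes within the stated time. We stop it if it exceeds that time. Assume the good event, and fix $S$ and $T$.

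**Choosing $U$.** Let $(b_l,\psi_l)$ run over orthonormal eigenpairs of $M$ with $b_l>0$. There are at most $n$ of them. The singular value decomposition of $Y$ gives

$$
\sum_{i\in T}\ell_i=\sum_lQ(b_l/\nu)\,\kappa_l,\qquad \kappa_l:=\sum_{i\in T}\frac{w_i(\psi_l\cdot y_i)^2}{b_l},\qquad kr_0=\sum_lQ(b_l/\nu).
$$

Call $l$ *high* if $b_l>e^\alpha\nu$, *low* if $b_l<e^{-\alpha}\nu$, and *middle* otherwise. Set $\pi_l=1$, $\pi_l=0$ and $\pi_l=Q(b_l/\nu)$ in these three cases respectively. Since $e^{-q\alpha}\le\alpha/(3n)$, we have $\pi_l\le(1+\alpha)Q(b_l/\nu)$ for all $l$, and $Q(b_l/\nu)\le\alpha/n$ for low $l$.

If $t_0<0$, then $r_0\ge1+\alpha$, so $\sum_l\pi_l\ge k(1+\alpha)-\alpha\ge k$. If $t_0=0$, then $\nu=\rho$. In that case we add the $k$ padding directions as middle indices, with $\pi_l=1$ and $\kappa_l=0$. In both cases,

$$
\sum_l\pi_l\ge k,\qquad \sum_l\pi_l\kappa_l\le(1+\alpha)\sum_{i\in T}\ell_i .
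$$

If at least $k$ indices are high, select the $k$ with the largest eigenvalues. Otherwise select all high indices, and fill up to $k$ with the middle indices of smallest $\kappa_l$. Since $\pi_l\in[0,1]$ and $\sum\pi_l\ge k$, there are enough middle indices, and the selected $\kappa_l$ sum to at most $\sum_l\pi_l\kappa_l$.

The selected eigenvectors span a subspace $U$ that is $e^{2\alpha}$-dominant for $\bar M$. The left side of (2) is at most

$$
(1+\alpha)\sum_{i\in T}r_i\le(1+\alpha)(1+3\alpha)f\le\bar f .
$$

**Computing the coefficients.** Put $D=10\alpha(k+1)f$. Lemma 4(3) and (1) give $G\ge g-D\ge(1-\gamma/10)g>0$, so Lemma 3 applies. Since $m-g\ge kf$, we also have $D\le\gamma(m-g)/5$. Hence

$$
\frac{m-G}G\le\frac{1+\gamma/5}{1-\gamma/10}\,\beta_1^2\le(1+\gamma)\beta_1^2,
$$

$$
\frac{e^{2\alpha}\bar f}{GW}\le\frac{e^{\gamma/50}(1+\gamma/20)}{(1-\gamma/10)^2}\cdot\frac f{g(g+f)}\le\frac{(1+\gamma)f}{g(g+f)}\le2 .
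$$

The second term in Lemma 3 is therefore at most $(1+\gamma)\beta_2\sqrt{\lambda_k(\Sigma_S)}+\sqrt{2\rho}$. Finally, $\sqrt{2\rho}=\eta$. ∎

### 5.6 Optimality

Let $m=n-f\ge1$. Call a pair $(b_1,b_2)$ of nonnegative reals *feasible* if, for every input in every dimension $d\ge k$, some point $p$ satisfies

$$
|v\cdot(p-\mu_S)|\le b_1\sigma_S(v)+b_2\sqrt{\lambda_k(\Sigma_S)}
$$

for all clean sets $S$ of size $m$ and all unit vectors $v$. This also covers randomized aggregators that meet the bound in expectation, by taking $p$ to be the mean output. By the remark after Theorem 1, $(\beta_1,\beta_2)$ is feasible whenever $g>0$.

**Theorem 6.** *If $(b_1,b_2)$ is feasible, then:*

1. *$n>(k+1)f$;*
2. *$b_1\ge\beta_1$ when $k\ge2$, however large $b_2$ is;*
3. *$b_2\ge\max\{\frac16,\frac g{g+2f}\}\,\beta_2$, however large $b_1$ is.*

In particular, $\beta_2$ is asymptotically exact as $f/g\to0$. The proof is in Appendix D. It also shows that any guarantee of this form with $k\ge2$ forces Euclidean bias arbitrarily close to $\beta_1\sqrt{\lambda_1}$ on some inputs. The trade-off in $k$ is therefore inherent in the problem.

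## 6 Related Works

**Byzantine Robust Aggregators.** Nearly linear robust mean estimation goes back to Cheng, Diakonikolas and Ge [21] and to Dong, Hopkins and Li [2]. Allouah, Guerraoui and Stephan [3] give a filter that needs no variance bound. Chen, Sridharan and Steurer [4] obtain the optimal Euclidean rate up to $\epsilon=1/2$. Oliveira, Rico and Thompson [22] analyze reweighting under higher moments. For a general unknown covariance, all of these bounds contain a term of order at least $\sqrt{\epsilon\lambda_1}$.

**Direction-Dependent Guarantees.** The closest work is that of Chen and Cherapanamjeri [5]. They establish the rate $\sqrt{d\epsilon}$ and the barrier $1/(d+1)$ for Mahalanobis error, which corresponds to $k=d$. Lugosi and Mendelson [6] bound the *sampling* error by a directional term plus a spectral tail, under additional moment assumptions and without an efficient algorithm. The simplex in Theorem 6(1) is the classical obstruction from [5] and from Byzantine vector consensus [20]. Part (2) refines it.

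**Techniques.** Our weight equations are a top-$k$ version of the equations for scatter M-estimators [9, 10]. Determinants as a robustness criterion go back to Rousseeuw [11]. Convexity in log-weights through the Cauchy–Binet formula is familiar from radial isotropic position [13]. Whitened scores in a top eigenspace were used for list decoding in [14]. Estimating matrix-function scores by random projection follows [2], and applying a spectral step function through ridge regression follows [15]. Lemmas 2–4 and the resulting two-term characterization are, to our knowledge, new.

## 7 Conclusions

The largest eigenvalue in a robust aggregation bound can be replaced by the variance in the attacked direction plus the $k$-th eigenvalue exactly when $n>(k+1)f$. EigenVol attains this guarantee with coefficients that are optimal in the sense of Theorem 6. Away from the threshold, it runs in quasi-linear time whenever $k^\omega\le nd$. Two questions remain open: the exact value of the second coefficient, and whether the running time can be made independent of $n/g$.

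## A Proofs of Lemmas 2 and 3

For $A\succeq0$, let $\Lambda(A)$ be the product of its $k$ largest eigenvalues. It equals $\max_V\det(V^\top AV)$ over matrices $V$ with $k$ orthonormal columns. In particular, $\Lambda$ is monotone in $A$.

*Proof of Lemma 2.* First let $\chi=1$, so that $\Lambda(A)=\det(A|_U)$. On $U$, the matrix $J=A_U^{-1/2}(A-C)A_U^{-1/2}$ is positive semidefinite with trace $1-\theta<1$. Thus $\det(I-J)\ge1-\operatorname{tr}J=\theta$. Compressing $C$ to $U$ gives

$$
\Lambda(C)\ge\theta\Lambda(A)\ge\theta\Lambda(C+uu^\top),\qquad\Lambda(C)>0. \tag{3}
$$

Let $\kappa_1\ge\kappa_2\ge\dots$ be the eigenvalues of $C$, and let $u_j$ be the coordinates of $u$ in a corresponding eigenbasis. Write $u=u'+u''$, where $u'$ keeps the first $k-1$ coordinates. We bound $\Lambda(C+uu^\top)$ from below in two ways.

Compressing to the first $k$ coordinates gives

$$
\Lambda(C+uu^\top)\ge\Lambda(C)\Big(1+\sum_{j\le k}u_j^2/\kappa_j\Big).
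$$

By (3), $\sum_{j<k}u_j^2/\kappa_j\le(1-\theta)/\theta$. Cauchy–Schwarz now gives $\theta(u'\cdot v)^2\le(1-\theta)v^\top Cv$.

Next, let $C'\preceq C$ keep only the first $k-1$ eigenvalues. The matrix $C'+uu^\top$ is a sum of $k$ outer products. Its $\Lambda$ is therefore the Gram determinant of those $k$ vectors, and

$$
\Lambda(C+uu^\top)\ge\Lambda(C'+uu^\top)=\kappa_1\cdots\kappa_{k-1}\|u''\|^2 .
$$

By (3), $\theta\|u''\|^2\le\kappa_k$. Adding the bounds for $u'$ and $u''$ proves the case $\chi=1$.

For general $\chi$, let $H$ act as the identity on $U$ and as $\chi^{-1/2}$ on $U^\perp$. Then $U$ is $1$-dominant for $HAH$. Apply the first case to $HAH$, $HCH$, $Hu$ and $H^{-1}v$. The quantities $\theta$, $u\cdot v$ and $v^\top Cv$ are unchanged. Moreover $\lambda_k(HCH)\le\lambda_k(C)$ and $\|H^{-1}v\|\le\sqrt\chi\|v\|$. ∎

*Proof of Lemma 3.* We use a standard identity. Suppose a weighted set is split into two parts with masses $W_1,W_2$, means $\mu_1,\mu_2$ and scatter matrices $C_1,C_2$. Then its scatter matrix is

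$$
C_1+C_2+\frac{W_1W_2}{W_1+W_2}(\mu_2-\mu_1)(\mu_2-\mu_1)^\top. \tag{4}
$$

**The shift caused by corrupted vectors.** Take the two parts to be $[n]\setminus T$ and $T$. Put $\tau=W_2/W\in(0,1)$ and $u=\sqrt{W\tau(1-\tau)}\,(\mu_2-\mu_1)$. Then

$$
M=C_1+C_2+uu^\top,\qquad \mu_w-\mu_1=\sqrt{\frac\tau{W(1-\tau)}}\;u,
$$

$$
\sum_{i\in T}w_iy_iy_i^\top=C_2+(1-\tau)uu^\top\succeq(1-\tau)(M-C_1).
$$

Let $C=C_1\oplus\rho I_k$ and $\theta=1-\operatorname{tr}\big(\bar M_U^{-1}(\bar M-C)\big)$. Condition (2) implies $W\tau+\bar f(1-\tau)(1-\theta)\le\bar f$. Rearranging,

$$
\frac\tau{1-\tau}\le\frac{\theta\bar f}G. \tag{5}
$$

In particular, $\theta>0$. Write $s_v=v^\top C_1v$. Lemma 2 and (5) give

$$
|v\cdot(\mu_w-\mu_1)|\le\sqrt{\frac{(1-\theta)\bar f}{GW}\,s_v}+\sqrt{\frac{\chi\bar f}{GW}\,\lambda_k(C)}. \tag{6}
$$

**The shift caused by down-weighting clean vectors.** Split the unit weights on $S$ into $(w_i)_{i\notin T}$ and a nonnegative remainder. If $W_1<m$, identity (4) gives

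$$
m\Sigma_S\succeq C_1+\frac{mW_1}{m-W_1}(\mu_1-\mu_S)(\mu_1-\mu_S)^\top .
$$

Hence $C_1\preceq m\Sigma_S$, and

$$
|v\cdot(\mu_1-\mu_S)|\le\sqrt{\Big(\frac1{W_1}-\frac1m\Big)\big(m\sigma_S(v)^2-s_v\big)}. \tag{7}
$$

Both conclusions are trivial if $W_1=m$. The first gives $\lambda_k(C)\le\max\{m\lambda_k(\Sigma_S),\rho\}$.

**Combining the two shifts.** By (5), $1/W_1\le1/W+\theta\bar f/(GW)$. Therefore

$$
\frac1{W_1}-\frac1m+\frac{(1-\theta)\bar f}{GW}\le\frac{G+\bar f}{GW}-\frac1m=\frac1G-\frac1m .
$$

By Cauchy–Schwarz, the right side of (7) and the first term of (6) sum to at most $\sqrt{(1/G-1/m)\,m}\;\sigma_S(v)$. This proves the lemma. ∎

## B Proof of Lemma 4

Let $\phi(x)=\int_0^xQ(y)\,dy/y$, and define

$$
\Phi(t)=\operatorname{tr}\phi(M/\nu),\qquad \Psi(t)=W+\bar f\Phi(t),\qquad F(t)=\Psi(t)-c\sum_{j=0}^na_jt_j .
$$

Since $\sum_iw_iy_i=0$, we have $\partial M/\partial t_i=w_iy_iy_i^\top$. Also $M/\nu=Y^\top Y$ and $x\phi'(x)=Q(x)$. It follows that $\partial_j\Psi=a_jr_j$, and so $\partial_jF=a_j(r_j-c)$, for all $j\ge0$.

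**Lemma 7 (Tangent Lemma).** *Suppose $t,t'\le0$ and $W\ge\bar f$ at $t$. Then*

$$
F(t')\ge F(t)-\sum_ja_j|z_j(t)|\,|t'_j-t_j| .
$$

*Proof.* We first show that $\Phi+\ln W$ is convex. We have $\phi(x)=\int_0^\infty(\ln(x/y))_+\,Q'(y)\,dy$, and $Q'$ is a probability density. Thus $\Phi+\ln W$ is an average over $y$ of

$$
\max_{0\le p\le d}\ \max_V\ \Big[\ln\big(W\det(V^\top MV)\big)+p\,\big(t_0-\ln(\rho y)\big)\Big],
$$

where $V$ has $p$ orthonormal columns. By the Schur complement formula,

$$
W\det(V^\top MV)=\det\sum_iw_i\binom1{V^\top x_i}\binom1{V^\top x_i}^{\!\top}.
$$

By Cauchy–Binet, this is a polynomial in $w$ with nonnegative coefficients. Its logarithm is therefore convex in $t$, or identically $-\infty$. Hence $\Phi+\ln W$ is convex.

The rest of $\Psi$ is $W-\bar f\ln W=\psi(\ln W)$, where $\psi(x)=e^x-\bar fx$. The function $\psi$ is convex, and $\psi'(\ln W)\ge0$ at $t$. Since $\ln W$ is convex in $t$, the composition $\psi(\ln W)$ lies above its tangent plane at $t$. Therefore

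$$
F(t')\ge F(t)+\sum_ja_j(r_j-c)(t'_j-t_j).
$$

If $z_j\ne r_j-c$, then $t_j=0$ and $r_j<c$, so the $j$-th term is nonnegative. The claim follows. ∎

**Lemma 8 (Step Lemma).** *If $I=\{0\}$ or $I\subseteq[n]$, then*

$$
F(t\pm h\mathbf 1_I)\le F(t)\pm h\sum_{j\in I}a_j(r_j-c)+h\xi\sum_{j\in I}a_jr_j .
$$

*Proof.* Let $X=M/\nu$, restricted to its range, which does not depend on $t$. Dots denote derivatives along $\mathbf 1_I$. We claim that

$$
0\preceq\dot X\preceq X,\qquad-\dot X\preceq\ddot X\preceq\dot X. \tag{8}
$$

For $I=\{0\}$, we have $\ddot X=\dot X=X$. For $I\subseteq[n]$, we have $\dot M=\sum_Iw_iy_iy_i^\top$ and $\ddot M=\dot M-2pp^\top/W$, where $p=\sum_Iw_iy_i$. Cauchy–Schwarz gives $pp^\top\preceq W\dot M$, which proves (8).

Let $x_l$ denote the eigenvalues of $X$, and work in an eigenbasis. The Daleckii–Krein formula [18, Theorem V.3.3] gives

$$
\dot\Phi=\operatorname{tr}(\phi'(X)\dot X),\qquad\ddot\Phi=\operatorname{tr}(\phi'(X)\ddot X)+\sum_{l,l'}\phi'[x_l,x_{l'}]\,\dot X_{ll'}^2,
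$$

where $\phi'[x,y]$ is the divided difference of $\phi'$.

Since $\phi'(x)=x^{2q-1}/(1+x^q)^2$, we have $|d\ln\phi'/d\ln x|\le2q$. Consequently, for $x\ge y>0$,

$$
|\phi'[x,y]|\le\frac{4q\max\{\phi'(x),\phi'(y)\}}x\le4q\Big(\frac{\phi'(x)}y+\frac{\phi'(y)}x\Big).
$$

For $x\le2y$, the first inequality follows from $\ln(x/y)\le2(x-y)/x$. For $x>2y$, it follows from $x-y>x/2$.

By (8), $\dot XX^{-1}\dot X\preceq\dot X$. The double sum is thus at most $8q\operatorname{tr}(\phi'(X)\dot XX^{-1}\dot X)\le8q\dot\Phi$ in absolute value. Hence $|\ddot\Phi|\le9q\dot\Phi$. Since $\ddot W=\dot W\ge0$, we also have $|\ddot\Psi|\le9q\dot\Psi$.

By Grönwall's inequality, over a step of length $h$ the derivative $\dot\Psi$ changes by at most $e^{9qh}-1\le\xi$ times its initial value $\sum_Ia_jr_j$. Integrating proves the lemma. ∎

*Proof of Lemma 4.*

**Active coordinates.** Since $r_j\le2+|z_j|$, accuracy implies $|\tilde z_j-z_j|\le\xi(3+|z_j|)$. This has three consequences in epoch $s$.

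- If $|z_j|>\Gamma_s$, then $j$ is active.
- If $j$ is active, then $|z_j|>\Gamma_s-8\xi=\Gamma_{s-1}+8\xi$. In particular, $z_j=r_j-c$.
- If $j$ is active, then $|\tilde z_j-z_j|\le|z_j|/2$. In particular, the signs of $\tilde z_j$ and $z_j$ agree.

For an active $j$, the second fact gives $|z_j|-\xi r_j\ge\Gamma_{s-1}+\xi|z_j|$. The updated class satisfies $\sum_Ia_j|z_j|\ge\frac23\cdot\frac13N_s\ge N_s/5$. By Lemma 8, each update decreases $F$ by at least

$$
h\Gamma_{s-1}\sum_{j\in I}a_j+\frac{h\xi N_s}5. \tag{9}
$$

**Part 1.** Every $t_j$ is a multiple of $h$. It increases only when $\tilde z_j<0$, which requires $t_j<0$. Hence $t\le0$ throughout.

From $Q(x)\le x$ and $\|y_i\|\le R$, we get $r_j\le e^{t_j}(1+nR^2/\rho)=e^{t_j+L-2}$ for every $j\ge0$. A coordinate decreases only when $r_j>1$, so $t_j\ge-L$ throughout.

Initially $\Phi\le\operatorname{tr}K\le1$, so $F\le n+3k\bar fL$. On the other hand, $e^x-cx\ge1$ for $x\le0$. As $F$ never increases,

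$$
n+\bar f\Phi\le F\le n+3k\bar fL \tag{10}
$$

at every iterate. Thus $\Phi\le3kL$. Since $\phi(2)\ge Q(1)\ln2>1/6$, at most $18kL$ eigenvalues of $K$ exceed $2$.

**The end of an epoch.** When epoch $s$ ends,

$$
\sum_{j:\,|z_j|>\Gamma_s}a_j|z_j|\le2N_s\le\alpha k\bar f. \tag{11}
$$

For $i\ge1$ we have $r_i\ge1-(|z_i|-\alpha)_+$, using $r_i\ge w_i=1$ when $t_i=0$. Also $r_0\le1+3\alpha+(|z_0|-\alpha)_+$. Since $\Gamma_s\le\alpha$, (11) and (1) give

$$
W=\sum_{i\ge1}r_i-k\bar fr_0\ge n-(1+4\alpha)k\bar f>\bar f. \tag{12}
$$

**Part 2.** By (9) and (10), the first epoch makes at most $15k\bar fL/(h\xi N_1)=30L/(\alpha h\xi)$ updates.

Now let $s\ge2$, and let $t^\circ$ be the state at the start of the epoch. Consider

$$
F_s(t)=F(t)+\Gamma_{s-1}\sum_ja_j|t_j-t_j^\circ| .
$$

By (9), each update decreases $F_s$ by at least $h\xi N_s/5$. By (12), Lemma 7 applies at $t^\circ$. Together with (11) for epoch $s-1$, it gives

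$$
F_s(t)\ge F(t^\circ)-L\sum_ja_j\big(|z_j(t^\circ)|-\Gamma_{s-1}\big)_+\ge F_s(t^\circ)-4LN_s
$$

for all $t\in[-L,0]^{n+1}$. The epoch therefore makes at most $20L/(h\xi)$ updates.

**Part 3.** The bound on $W$ is (12). We have $\Gamma_E=\alpha$, $2N_E\le\alpha$ and $a_j\ge1$. So (11) with $s=E$ rules out any $j$ with $|z_j|>\alpha$. ∎

## C Proof of Lemma 5

We use three known results.

- **Regression** [16, Theorem 1]. Let $A$ have $D$ columns and full column rank, with $\sigma_{k'+1}(A)/\sigma_D(A)=O(1)$. Let $x^*$ minimize $\|Ax-b\|$. With high probability, one can find $x$ with $\|A(x-x^*)\|\le\varepsilon\|Ax^*\|$ in time $\tilde O(\operatorname{nnz}(A)+D^2+k'^\omega)$. Here $\tilde O$ includes logarithms of the dimensions, the condition number and $1/\varepsilon$.
- **Bernstein's theorem** [19, Theorem 8.1]. Suppose a function is analytic and bounded by $2$ inside the ellipse with foci $\pm1$ whose semi-axes sum to $\varrho>1$. Then its $j$-th Chebyshev coefficient is at most $4\varrho^{-j}$ in absolute value.
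- **Random signs** [17]. Fix $n$ vectors $p_i$, and draw $O(\xi^{-2}\log(n/\delta'))$ independent uniform sign vectors $u$. With probability at least $1-\delta'/2$, the average of $(p_i\cdot u)^2$ lies in $(1\pm\xi)\|p_i\|^2$ for every $i$.

**Applying the resolvent.** We compute $(I+K)^{-1}u$ by regression.

- If $n\le d$, take $A=\binom{Y^\top}{I_n}$ and $b=\binom0u$. Then $x^*=(I+K)^{-1}u$.
- If $n>d$, take $A=\binom Y{I_d}$ and $b=\binom u0$. Then $u-Yx^*=(I+K)^{-1}u$.

In both cases $\operatorname{nnz}(A)+D^2=O(nd)$. The singular values of $A$ lie in $[1,e^{L/2}]$, and at most $18kL$ of them exceed $\sqrt3$. So we may take $k'=\min\{\lfloor18kL\rfloor,D-1\}$.

This gives $(I+K)^{-1}u$ to within $\varepsilon\|u\|$ in $(nd+k^\omega)\operatorname{poly}(L,\log(nd/\varepsilon))$ operations. Since $I\preceq I+K\preceq e^LI$, the residual of the linear system measures the error to within a factor $e^L$. It can be computed in $O(nd)$ operations. Solving to accuracy $e^{-L}\varepsilon$, checking, and repeating therefore reduces the failure probability at logarithmic cost.

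For polylogarithmic $k$, conjugate gradients can replace [16], as it needs only $k'+O(\log(1/\varepsilon))$ iterations.

**Applying $P(K)$.** The matrix $J=2(I+K)^{-1}-I$ has norm at most $1$. We have $P(K)=p(J)$, where

$$
p(\zeta)=\frac1{1+\varpi^q},\qquad\varpi=\frac{1+\zeta}{1-\zeta},
$$

and the singularity at $\zeta=1$ is removable.

Consider the rectangle $|\operatorname{Re}\zeta|\le3/2$, $|\operatorname{Im}\zeta|\le1/(4q)$. If $|\operatorname{Re}\zeta|\le1/2$, then $|\arg\varpi|\le1/q$, so $\operatorname{Re}\varpi^q>0$. Otherwise $|\varpi|\ge2$ or $|\varpi|\le1/2$. Thus $p$ is analytic and bounded by $2$ on the rectangle.

The rectangle contains the ellipse with $\varrho=1+1/(4q)$. By Bernstein's theorem, a polynomial of degree $N=O(q\log(q/\varepsilon))$ approximates $p$ on $[-1,1]$ to within $\varepsilon/2$. Its monomial coefficients have size $2^{O(N)}$. Horner's rule, with $N$ resolvent solves of accuracy $\varepsilon2^{-O(N)}$, then computes $P(K)u$ to within $\varepsilon\|u\|$.

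**Estimating the loads.** The score $\ell_i$ is the squared norm of the $i$-th row of $P(K)$. Let $\tilde\ell_i$ be the average of the computed values $(P(K)u)_i^2$ over the random sign vectors, with $\varepsilon=\xi/(3n^2)$. Numerical error changes each square by at most $3\varepsilon n=\xi/n$. So with probability at least $1-\delta'$,

$$
|\tilde\ell_i-\ell_i|\le\xi\ell_i+\xi/n\qquad\text{for all }i .
$$

Since $\bar f\le n$, the loads computed from the $\tilde\ell_i$ are accurate. ∎

## D Proof of Theorem 6

Taking $v$ orthogonal to the affine hull of $S$ shows that

$$
\operatorname{dist}(p,\operatorname{aff}S)^2\le b_2^2\,\lambda_k(\Sigma_S). \tag{13}
$$

In particular, $p\in\operatorname{aff}S$ whenever $S$ has at most $k$ distinct points. Let $\mathbf e_j$ denote the standard basis vectors.

**Part 1.** Suppose $n\le(k+1)f$. Split the input into at most $k+1$ nonempty groups of size at most $f$, and place group $j$ at $\mathbf e_j$. For each $j$, some clean set omits group $j$, and $p$ lies in its affine hull. So the coordinates of $p$ indexed by the groups all vanish, and they also sum to $1$. This is a contradiction.

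**Part 2.** In $\mathbb R^k$, place $f+g$ vectors at the origin. Place $f$ vectors at each of

$$
\mathbf e_1,\quad\mathbf e_1+s\mathbf e_2,\quad\dots,\quad\mathbf e_1+s\mathbf e_k,\qquad s>0 .
$$

These $k$ locations are linearly independent. Omitting any one of them forces $p$ into the span of the others, so $p=0$.

Now let $S$ omit $f$ copies of the origin. Then $\mathbf e_1\cdot\mu_S=kf/m$ and $\sigma_S(\mathbf e_1)=\sqrt{kfg}/m$. Since $k\ge2$, we also have $\lambda_k(\Sigma_S)\le s^2$. Letting $s\to0$ gives $b_1\ge\sqrt{kf/g}=\beta_1$. In the same limit $\lambda_1(\Sigma_S)\to\sigma_S(\mathbf e_1)^2$, which proves the claim about Euclidean bias in Section 5.6.

**Part 3.** We give two constructions. In both, distinct locations lie on distinct coordinate axes. There are $k-1$ *far* locations of norm $Z\to\infty$, each holding $f$ vectors. The other $2f+g$ vectors have norm at most $1$. Every clean set therefore has $\lambda_k\le1$.

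We use only (13), which is preserved when $p$ is projected onto the affine hull of the input. So we may write $p=\sum_x\pi_xx$, summing over locations, with $\sum_x\pi_x=1$. For every clean set $S$,

$$
\operatorname{dist}(p,\operatorname{aff}S)^2\ge\sum_{x\notin S}\pi_x^2\|x\|^2 .
$$

Omitting a far location $x$ gives $|\pi_x|\le b_2/Z$. The coefficients of the remaining locations thus sum to $1+o(1)$.

*First construction.* Let the remaining vectors be $2f+g$ distinct basis vectors. Omit the $f$ of them with the largest $|\pi_x|$. By Cauchy–Schwarz, the squared distance is at least $(1-o(1))f/(2f+g)^2$. Restricting to the orthogonal complement of the far axes shows that $m\lambda_k\le1$. Therefore

$$
b_2\ge\frac{\sqrt{fm}}{g+2f}\ge\frac g{g+2f}\,\beta_2 .
$$

This is at least $\beta_2/3$ when $g\ge f$.

*Second construction.* Suppose $g<f$. Use $3g$ distinct basis vectors, and $f-g$ copies of each of two further locations $u_1,u_2$ of norm $1/\sqrt{3g}$. Let $\pi_0$ be the total coefficient of the $3g$ basis vectors. Let $\pi_1,\pi_2$ be the coefficients of $u_1,u_2$, labeled so that $|\pi_1|\ge|\pi_2|$.

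Omit all copies of $u_1$, and the $g$ basis vectors with the largest $|\pi_x|$. The squared distance is at least

$$
\frac{\pi_1^2+\pi_0^2/3}{3g}\ge\frac{(2|\pi_1|+|\pi_0|)^2}{21g}\ge\frac{1-o(1)}{21g}.
$$

To bound $\lambda_k$, use $m\Sigma_S\preceq\sum_{x\in S}(x-u_2)(x-u_2)^\top$. The far vectors contribute a matrix of rank at most $k-1$. The $2g$ remaining nonzero differences have Gram matrix $I+\mathbf 1\mathbf 1^\top/(3g)$, whose norm is $5/3$. Hence $m\lambda_k\le5/3$, and (13) gives

$$
b_2^2\ge\frac m{35g}\ge\frac{\beta_2^2}{36}.\qquad∎
$$
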